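\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\mi}{\mathbb I}
\DeclareMathOperator{\erf}{erf}

\title[Extreme mass on families of boxes]{Extreme mass of $d$-quasi-copulas on families of boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The extreme volumes that a $d$-quasi-copula can assign to one box are known. We bound the volumes of many non-overlapping boxes simultaneously. For $k$-increasing $d$-quasi-copulas with $2\le k<d$ fixed, these volumes are bounded in $\ell^p$ with the optimal exponent $p=(d-1)/(k-1)$, and the extreme total mass of $m$ boxes has exact order $m^{(d-k)/(d-1)}$. For the cells of a grid, the best $\ell^p$ bound equals $1$ if and only if $d\le 2k-1$. For larger $d$ we find it within a factor $\sqrt{4k-2}$, and asymptotically when $k$ is fixed. For the class of all $d$-quasi-copulas we determine the largest and the smallest total mass of $m$ non-overlapping boxes up to a factor $1+o(1)$ as $d\to\infty$, uniformly in $m$.
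\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

A copula distributes a unit of probability over the unit cube, so the volumes it gives to non-overlapping boxes add up to at most one. Pointwise bounds of sets of copulas are in general only quasi-copulas, a notion going back to \cite{ANS93}, and for them this fails. A box may have a large volume of either sign, and many boxes may do so at once. We refer to \cite{AMB20} for a survey. The subject of this paper is how large the volumes can be simultaneously.

Let $d\ge2$ and $[d]=\{1,\ldots,d\}$. A \emph{$d$-quasi-copula} is a function $Q:[0,1]^d\to[0,1]$ with three properties:
\begin{enumerate}
\item[(BC)] $Q$ is \emph{grounded}, i.e., it vanishes when some coordinate is $0$, and $Q(1,\ldots,1,u_i,1,\ldots,1)=u_i$ for all $i$.
\item[(MC)] $Q$ is nondecreasing in each coordinate.
\item[(LC)] $|Q(u)-Q(v)|\le\sum_i|u_i-v_i|$ for all $u,v$.
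\end{enumerate}
A \emph{box} is a set $\cB=\prod_i[a_i,b_i]\subseteq[0,1]^d$ with $a_i<b_i$. For $\mi\in\{0,1\}^d$, its vertex $x_\mi$ has $i$-th coordinate $a_i$ if $\mi_i=0$ and $b_i$ if $\mi_i=1$. Writing $|\mi|=\sum_i\mi_i$, the \emph{volume}, or \emph{mass}, of $\cB$ with respect to a function $F$ is
$$V_F(\cB)=\sum_{\mi\in\{0,1\}^d}(-1)^{d-|\mi|}F(x_\mi).$$
We call $F$ \emph{$k$-increasing} if every function obtained from it by fixing $d-k$ variables gives nonnegative volume to all $k$-dimensional boxes. The classes $\cQ_{d,k}$ of $k$-increasing $d$-quasi-copulas were introduced in \cite{AMB17}. For $k=1$, $k=2$ and $k=d$ they consist of all quasi-copulas, the supermodular ones, and the copulas, respectively.

Open Problem 5 of \cite{AMB20} asks for the extreme values of $V_Q(\cB)$ for a single box. The cases $d=2,3,4$ are in \cite{NQRU02,BMU07,UF23}. Bel\v sak, Omladi\v c, Vuk and Zalar \cite{BOVZ} reduced the problem to a linear program and computed the minimum for $d\le18$ and the maximum for $d\le 17$. They also raised the question for the classes $\cQ_{d,k}$. Omladi\v c, Vuk and Zalar then solved the one-box problem in every dimension \cite{OVZ1} and for the $k$-increasing classes \cite{OVZ2}. Our proofs do not rely on these solutions. For finite unions of boxes it is known that the mass is unbounded over the bivariate quasi-copulas \cite{NQRU02}, and for $d\ge3$ even for the lower Fr\'echet--Hoeffding bound alone \cite{NQRU10}.

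Call boxes \emph{non-overlapping} if their interiors are disjoint, and put
$$M^{\pm}_{d,k}(m)=\sup\Big(\pm\sum_iV_Q(\cB_i)\Big),$$
where the supremum is over $Q\in\cQ_{d,k}$ and all families of at most $m$ non-overlapping boxes. The one-box problem is the case $m=1$. Its solution gives a bound linear in $m$, which is never of the right order as $m\to\infty$. We prove the following.
\begin{enumerate}
\item[(A)] For $2\le k<d$, $Q\in\cQ_{d,k}$ and non-overlapping boxes $\cB_i$,
$$\Big(\sum_i|V_Q(\cB_i)|^p\Big)^{1/p}\le 2^{d-k-1},\qquad p=\frac{d-1}{k-1}.$$
The exponent is optimal, and $M^\pm_{d,k}(m)$ has exact order $m^{(d-k)/(d-1)}$ for fixed $d,k$.
\item[(B)] For the cells of a grid, the best constant in (A) is $1$ exactly when $d\le2k-1$. For larger $d$ we determine it within a factor $\sqrt{4k-2}$, and asymptotically for fixed $k$.
\item[(C)] For the class of all quasi-copulas, as $d\to\infty$ and uniformly in $m\ge1$,
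$$M^\pm_{d,1}(m)=(1+o(1))\,2^{d-2}\,m\,\sup_{x>0}\frac{\erf\big(x\sqrt{2/d}\big)}{x+m^{1/d}}.$$
\end{enumerate}
In the terminology of Friz and Victoir \cite{FV11}, (B) concerns the $p$-variation of $Q$ and (A) its controlled $p$-variation. They show that a function of two variables can have the first finite and the second infinite, so the two statements need separate arguments.

Section \ref{sec:families} proves (A) (Theorems \ref{th:lp} and \ref{th:order}) and constructs the examples used throughout. Section \ref{sec:grids} proves (B) (Theorems \ref{th:one} and \ref{th:large}). Section \ref{sec:solution} proves (C) (Theorem \ref{th:m}) and lists what remains open.

\section{Bounds for arbitrary families of boxes}
\label{sec:families}

This section has two main results. Theorem \ref{th:lp} is a summability inequality, and Theorem \ref{th:order} shows that it gives the true order of the extreme mass. In Sections \ref{sec:families} and \ref{sec:grids} we abbreviate
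$$n=d-1,\qquad r=k-1,\qquad j=d-k,\qquad p=p(d,k)=n/r,$$
with $p(d,1)=\infty$. We also put $p^*=p$ if $k\ge2$, and $p^*=d$ if $k=1$.

\begin{theorem}
\label{th:lp}
Let $1\le k<d$ and $Q\in\cQ_{d,k}$. Every finite family of non-overlapping boxes satisfies
\begin{equation}
\label{eq:lp}
\Big(\sum_i|V_Q(\cB_i)|^{p^*}\Big)^{1/p^*}\le2^{d-k-1}.
\end{equation}
\end{theorem}

\begin{ex}
For a supermodular trivariate quasi-copula, \eqref{eq:lp} reads $\sum_iV_Q(\cB_i)^2\le1$. Equality holds for the single box $[0,1]^3$. It also holds for $Q(u)=\max\{0,u_1+u_2+u_3-2\}$ and the eight cubes of side $\frac12$ that tile $[0,1]^3$. Three of them have volume $\frac12$, one has volume $-\frac12$, and the others have volume $0$.\hfill$\blacksquare$
\end{ex}

\begin{theorem}
\label{th:order}
For $1\le k<d$ there is $c_{d,k}>0$ such that, for all $m\ge1$ and both signs,
$$c_{d,k}\,m^{1-1/p^*}\le M^\pm_{d,k}(m)\le2^{d-k-1}m^{1-1/p^*}.$$
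In particular, \eqref{eq:lp} fails for every exponent smaller than $p^*$, whatever the constant.
\end{theorem}

The proofs need some preparation. A \emph{grid} is a product of $d$ finite subsets of $[0,1]$, each containing $0$ and $1$. Its \emph{cells} are the minimal boxes with vertices in the grid. For $K\subseteq[d]$, a \emph{$K$-face} of a box is obtained by fixing each coordinate outside $K$ at one of its endpoints. Its volume is the $|K|$-variate volume with respect to the restricted function.

We relax the problem by dropping the conditions on the margins. Let $\cF_{d,k}$ be the convex cone of grounded $k$-increasing functions on $[0,1]^d$, and write $\|F\|=F(1,\ldots,1)$. Taking boxes with some $a_i=0$ shows that $F\in\cF_{d,k}$ is nonnegative and $\ell$-increasing for all $\ell\le k$.

The first lemma adapts the multilinear extension of \cite[Section 2]{BOVZ} to these cones.

\begin{lemma}
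\label{lem:ext}
Let $F$ be a grounded function on a grid such that all $k$-dimensional faces of cells have nonnegative volume. Then its extension that is multilinear on each cell belongs to $\cF_{d,k}$. If $k\ge2$ and $F$ satisfies {\rm(BC)} on the grid, the extension belongs to $\cQ_{d,k}$.
\end{lemma}

\begin{proof}
The volume of an axis-parallel $k$-dimensional box inside a cell is a nonnegative combination of the volumes of the parallel faces of that cell. Additivity gives the first claim. Condition (BC) is preserved by the extension. For $k\ge2$, an increment in one variable is nonnegative and nondecreasing in the other variables. It is therefore at most the corresponding increment of the margin, which gives (LC).
\end{proof}

The second lemma expresses a volume through averages over vertices with the same $|\mi|$. This symmetry is visible in the tables of \cite{BOVZ} and underlies \cite{OVZ1,OVZ2}. We write $\beta_\ell=\binom{\ell}{\lfloor\ell/2\rfloor}$ and recall the standard bounds
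\begin{equation}
\label{eq:beta}
2^\ell/\sqrt{2\ell+2}\le\beta_\ell\le2^\ell/\sqrt{\ell+1}.
\end{equation}

\begin{lemma}
\label{lem:levels}
Let $\varphi:\{0,1\}^\ell\to\RR$, and let $q_s$ be the mean of $\varphi(\mi)$ over $|\mi|=s$. Then
$$\Delta\varphi:=\sum_\mi(-1)^{\ell-|\mi|}\varphi(\mi)=\sum_{s=0}^{\ell-1}(-1)^{\ell-1-s}\binom{\ell-1}{s}(q_{s+1}-q_s).$$
If $\varphi$ is nondecreasing, then so is $(q_s)$, and $|\Delta\varphi|\le\beta_{\ell-1}(q_\ell-q_0)$.
\end{lemma}

\begin{proof}
Apply Pascal's rule to $\Delta\varphi=\sum_s(-1)^{\ell-s}\binom\ell sq_s$. The difference $q_{s+1}-q_s$ is the mean increment of $\varphi$ along the edges joining the two levels, which gives the second claim.
\end{proof}

We will argue by slicing and H\"older's inequality, in the spirit of Loomis and Whitney \cite{LW49}. Let $2\le k<d$ and $F\in\cF_{d,k}$. Put $F_t=F(\cdot,t)$ and $\tau(t)=\|F_t\|$. By the definitions,
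\begin{equation}
\label{eq:slice}
F_t\in\cF_{d-1,k},\qquad F_b-F_a\in\cF_{d-1,k-1},\qquad\|F_b-F_a\|=\tau(b)-\tau(a)
\end{equation}
for $a<b$. The exponents $p_0=p(d-1,k)$ and $p_1=p(d-1,k-1)$ of these two cones satisfy
$$\frac{p-1}{p_0}+\frac1{p_1}=\frac{j}{n-1}+\frac{r-1}{n-1}=1.$$
Hence, for all finite sequences $u,v$,
\begin{equation}
\label{eq:holder}
\sum_i|u_i|^{p-1}|v_i|\le\|u\|_{p_0}^{p-1}\|v\|_{p_1}.
\end{equation}

The following proposition is the relaxed form of Theorem \ref{th:lp}.

\begin{proposition}
\label{prop:cone}
Let $1\le k\le d$ and $A(d,k)=2^{\max\{d-k-1,0\}}$. For $F\in\cF_{d,k}$ and finitely many non-overlapping boxes $\cB_i$,
$$\big\|(V_F(\cB_i))_i\big\|_p\le A(d,k)\|F\|.$$
\end{proposition}

\begin{proof}
For $k=1$ use Lemma \ref{lem:levels} and $\beta_{d-1}\le2^{d-2}$. For $k=d$ the volumes are nonnegative and their sum is at most $\|F\|$. These cases cover $d=2$. We let $2\le k<d$ and use induction on $d$.

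By Lemma \ref{lem:ext} we may assume that $F$ is multilinear on the cells of a grid containing the vertices of all $\cB_i$. Write $\cB_i=\cB_i'\times[a_i,b_i]$ and $u_i(t)=V_{F_t}(\cB_i')$. The function $u_i$ is piecewise linear, and $V_F(\cB_i)=u_i(b_i)-u_i(a_i)$.

The integral of $p|s|^{p-1}$ over an interval of length $\ell$ is at least $2^{1-p}\ell^p$. It is at least $\ell^p$ if the interval lies in $[0,\infty)$. Put $\gamma=1$ if $k=d-1$, in which case $u_i\ge0$, and $\gamma=2$ otherwise. Substituting $s=u_i(t)$ gives
\begin{equation}
\label{eq:chain}
|V_F(\cB_i)|^p\le\gamma^{p-1}\int_{a_i}^{b_i}p\,|u_i(t)|^{p-1}|u_i'(t)|\,dt.
\end{equation}

Fix $t$ that is not the last coordinate of a grid point. The boxes $\cB_i'$ with $a_i<t<b_i$ are non-overlapping. By \eqref{eq:slice}, $\partial_tF_t$ lies in $\cF_{d-1,k-1}$ and $\|\partial_tF_t\|=\tau'(t)$. It gives $\cB_i'$ the volume $u_i'(t)$. By \eqref{eq:holder} and the induction hypothesis,
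$$\sum_{i:\,a_i<t<b_i}|u_i(t)|^{p-1}|u_i'(t)|\le\big(A(d-1,k)\tau(t)\big)^{p-1}A(d-1,k-1)\tau'(t).$$
We have $\gamma A(d-1,k)=A(d-1,k-1)=A(d,k)$. Summing \eqref{eq:chain} over $i$ therefore yields
\[\sum_i|V_F(\cB_i)|^p\le A(d,k)^p\int_0^1p\,\tau^{p-1}\tau'\,dt=A(d,k)^p\|F\|^p.\qedhere\]
\end{proof}

The lower bounds come from two constructions. The first is a discrete counterpart of the Clayton formula with parameter $-1/(k-1)$; compare \cite{MN09}.

\begin{proposition}
\label{prop:QR}
Let $2\le k\le d$, and let $R\ge1$ be an integer. There are $Q_R\in\cQ_{d,k}$ and a grid whose cells of nonzero volume are as follows: for each $s=0,\ldots,\min\{R,j\}$, there is a group of $\binom{R-s+n}{n}$ cells, each of volume
$$(-1)^s\binom js\Big/\binom{R+r}{r}.$$
\end{proposition}

\begin{proof}
For $x\in\ZZ$ let $\psi(x)=\binom{x+r}{r}$ if $x\ge0$, and $\psi(x)=0$ otherwise. The numbers $y_w=\psi(R-w)/\psi(R)$, $w=0,\ldots,R+1$, decrease strictly from $1$ to $0$. On the grid they generate, define
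$$Q_R(y_{w_1},\ldots,y_{w_d})=\psi(R-|w|)/\psi(R).$$
This function satisfies (BC). Let $\nabla\psi(x)=\psi(x)-\psi(x-1)$. An $\ell$-dimensional face of a cell, with top vertex indexed by $w$, has volume $\nabla^\ell\psi(R-|w|)/\psi(R)$. Moreover $\sum_x\nabla^\ell\psi(x)z^x=(1-z)^{\ell-k}$. Taking $\ell=k$ shows that Lemma \ref{lem:ext} applies. Taking $\ell=d$ gives the volumes of the cells, the group with index $s$ being those with $|w|=R-s$.
\end{proof}

The second construction serves the case $k=1$. Binomial coefficients outside their natural range are zero.

\begin{proposition}
\label{prop:stairs}
Let $N,x\ge1$ and $L$ be integers, and $h=1/(x+N)$. For $w\in\{0,\ldots,N-1\}^d$ let $\cB_w=\prod_i[1-(w_i+1)h,\,1-w_ih]$. There is a $d$-quasi-copula $Q$ such that
\begin{equation}
\label{eq:stairs}
V_Q(\cB_w)=(-1)^{L-|w|}\,h\sum_{i=0}^{x-1}\binom{d-1}{L+2i-|w|}\qquad\text{whenever }|w|\ge x+N.
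\end{equation}
\end{proposition}

\begin{proof}
Let $\chi:\RR\to[0,x]$ be continuous, with slope $-1$ on $[L+2i,L+2i+1]$ for $0\le i<x$ and slope $0$ elsewhere. Put $\sigma(u)=\sum_i(1-u_i)$ and
$$Q(u)=\max\Big\{0,\ 1-\sigma(u),\ \min\big\{u_1,\ldots,u_d,\ h\chi(\sigma(u)/h)\big\}\Big\}.$$
Maxima and minima preserve (MC) and (LC). Condition (BC) holds because $\max\{0,1-\sigma(u)\}\le Q(u)\le\min_iu_i$.

If $|w|\ge x+N$, then on $\cB_w$ we have $\sigma\ge1$ and $u_i\ge xh$, so $Q=h\chi(\sigma/h)$ there. By Lemma \ref{lem:levels},
$$V_Q(\cB_w)=h\sum_s(-1)^s\binom{d-1}{s}\big(\chi(|w|+s)-\chi(|w|+s+1)\big),$$
which is \eqref{eq:stairs}.
\end{proof}

Both theorems now follow.

\begin{proof}[Proof of Theorem \ref{th:lp}]
For $k\ge2$ apply Proposition \ref{prop:cone}. For $k=1$ let $h_i$ be the length of the shortest side of $\cB_i$. Then $V_Q(\cB_i)$ is a signed sum of $2^{d-1}$ increments lying in $[0,h_i]$, half of them with each sign. So $|V_Q(\cB_i)|\le2^{d-2}h_i$. Comparing Lebesgue measures gives $\sum_ih_i^d\le1$.
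\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}]
The upper bound follows from \eqref{eq:lp} by H\"older's inequality. In the same way, a smaller exponent would contradict the lower bound, which we now prove.

For $k\ge2$ take $R=\lceil(n!\,m)^{1/n}\rceil$ in Proposition \ref{prop:QR}. The groups $s=0$ and $s=1$ each contain at least $R^n/n!\ge m$ cells. Their volumes have opposite signs and absolute value at least $(R+1)^{-r}$. Hence $M^\pm_{d,k}(m)\ge m(R+1)^{-r}\ge c_{d,k}m^{1-r/n}$.

For $k=1$ take $N=4x$ and $L=5x$ in Proposition \ref{prop:stairs}. If $5x\le|w|\le7x-2$, then $L+2i-|w|\in\{0,1\}$ for some $0\le i<x$, so $(-1)^{L-|w|}V_Q(\cB_w)\ge1/(5x)$. The set $\{y\in[0,4]^d:5<\sum_iy_i<7\}$ has nonempty interior. Thus for some $c>0$ depending on $d$ and all large $x$ there are at least $cx^d$ such $w$ with $|w|$ of either parity. It remains to take $x=\lceil Cm^{1/d}\rceil$ with $C$ large in terms of $d$.
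\end{proof}

\section{Best constants on grids}
\label{sec:grids}

For $2\le k\le d$ define
$$\Gamma(d,k)=\sup\Big(\sum_{\cB}|V_Q(\cB)|^p\Big)^{1/p},$$
where $\cB$ runs over the cells of a grid, and the supremum is over all grids and all $Q\in\cQ_{d,k}$. The trivial grid shows that $\Gamma(d,k)\ge1$. The two theorems of this section show that the behaviour of this constant changes at $p=2$.

\begin{theorem}
\label{th:one}
Let $2\le k\le d$. Then $\Gamma(d,k)=1$ if and only if $d\le2k-1$.
\end{theorem}

\begin{ex}
Let $d=5$ and $k=3$. The theorem says that the squares of the volumes of the cells add up to at most $1$. The quasi-copula $Q_2$ of Proposition \ref{prop:QR} has $16$ cells of volume $\frac16$ and $5$ cells of volume $-\frac13$, so it attains equality.\hfill$\blacksquare$
\end{ex}

For the second result put
$$\kappa(d,k)=\frac{r!}{(n!)^{r/n}},\qquad\Lambda(d,k)=\kappa(d,k)\Big(\sum_{s=0}^{j}\binom js^p\Big)^{1/p}.$$
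Vandermonde's identity gives $\Lambda(2k-1,k)=1$.

\begin{theorem}
\label{th:large}
If $k\ge2$ and $d\ge2k-1$, then
\begin{equation}
\label{eq:twosided}
\Lambda(d,k)\le\Gamma(d,k)\le\sqrt{4k-2}\;\Lambda(d,k).
\end{equation}
For fixed $k\ge2$ and $d\to\infty$,
\begin{equation}
\label{eq:asym}
\Gamma(d,k)\sim\Lambda(d,k)\sim(k-1)!\Big(\frac ed\Big)^{k-1}2^{d-k}\sqrt{\frac2{\pi d}}.
\end{equation}
\end{theorem}

\begin{remark}
For fixed $k$ and $R=\lfloor j/2\rfloor$, one cell of $Q_R$ has volume of absolute value $\beta_j/\binom{R+r}{r}\sim r!\,(2/d)^r\beta_j$. So $\Gamma(d,k)$ exceeds the largest absolute volume of a single box by a factor of at most $(e/2)^{k-1}+o(1)$. For supermodular quasi-copulas this factor is about $1.36$.
\end{remark}

We again work in the cones. For $1\le k\le d$ let $\Gamma^*(d,k)$ be the least constant such that $\|(V_F(\cB))_\cB\|_p\le\Gamma^*(d,k)\|F\|$ for all grids and all $F\in\cF_{d,k}$. Then $\Gamma\le\Gamma^*$ and $\Gamma^*(d,d)=1$. Lemma \ref{lem:levels} gives $\Gamma^*(d,1)\le\beta_{d-1}$.

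The main step is the case $p=2$. We express the sum of squares over all cells through the volume of one box under an auxiliary monotone function.

\begin{proposition}
\label{prop:square}
For $k\ge2$ we have $\Gamma^*(2k-1,k)\le1$.
\end{proposition}

\begin{proof}
Here $d=2r+1$. Let $F\in\cF_{d,k}$, and index the cells of the grid by points $x\in\ZZ^d$, consecutively and increasingly in each coordinate. Let $f(x)$ be the volume of the cell $x$, and $f(x)=0$ if there is no such cell. For $A\subseteq[d]$ with $|A|=r$ and $\xi\in\ZZ^d$ we have
\begin{equation}
\label{eq:partial}
\sum_{\substack{x_\ell\le\xi_\ell\ (\ell\in A)\\x_\ell=\xi_\ell\ (\ell\notin A)}}f(x)\ge0.
\end{equation}
Indeed, $F$ is grounded, so this sum is either zero or the volume of a face of dimension $d-r=k$.

For $z\in\ZZ^d$ define
$$T(z)=\sum_{x,y\in\ZZ^d}f(x)f(y)\,\mathbf 1\big[\,x_\ell-y_\ell\le z_\ell\text{ for at least }r+1\text{ indices }\ell\,\big].$$
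We claim that $T$ is nondecreasing. Let $e_i$ be the $i$-th unit vector. A pair $(x,y)$ contributes to $T(z)-T(z-e_i)$ exactly when $x_i-y_i=z_i$ and the other indices split into two sets $A,C$ of size $r$ with
$$x_\ell\le y_\ell+z_\ell\quad(\ell\in A),\qquad y_\ell\le x_\ell-z_\ell-1\quad(\ell\in C).$$
The pair determines $A$ and $C$. Fix these sets, the coordinates $x_\ell$ for $\ell\in C\cup\{i\}$, and the coordinates $y_\ell$ for $\ell\in A\cup\{i\}$. The sum of $f(x)f(y)$ over the remaining coordinates is a product of two sums of the form \eqref{eq:partial}, one for $A$ and one for $C$. This proves the claim.

If all $z_\ell$ are sufficiently negative, then $T(z)=0$. If all are sufficiently large, then $T(z)=\|F\|^2$. So $0\le T\le\|F\|^2$. Restrict $T$ to $\{-1,0\}^d$, identified with $\{0,1\}^d$ by translation. Lemma \ref{lem:levels} gives
$$|\Delta T|\le\binom{2r}{r}\|F\|^2.$$

We compute $\Delta T$ term by term. If $x_\ell\ne y_\ell$ for some $\ell$, the indicator does not depend on $z_\ell\in\{-1,0\}$, and the term contributes nothing. If $x=y$, the indicator is the majority function. Its level means are $q_s=\mathbf 1[s\ge r+1]$, so by Lemma \ref{lem:levels} its alternating sum is $(-1)^r\binom{2r}r$. Therefore
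$$\Delta T=(-1)^r\binom{2r}r\sum_xf(x)^2,$$
and $\sum_xf(x)^2\le\|F\|^2$.
\end{proof}

To move away from $p=2$ we need two elementary inequalities.

\begin{lemma}
\label{lem:num}
Let $0\le a\le b$ and $\frac12\le\theta<1$.
\begin{enumerate}
\item If $1\le p\le2$, then $(b-a)(a+b)^{p-1}\le b^p-a^p$.
\item If $p\ge2$, then $(b-a)\big(\theta b+(1-\theta)a\big)^{p-1}\le\dfrac{b^p-a^p}{p(2-2\theta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), normalize $a+b=1$ and put $x=b-a$. The function $(\frac{1+x}2)^p-(\frac{1-x}2)^p$ is concave on $[0,1]$ and equals $x$ at both endpoints, so it is at least $x$. For (2), let $c=\theta b+(1-\theta)a$. The interval $[2c-b,b]\subseteq[a,b]$ has midpoint $c$ and length $(2-2\theta)(b-a)$. Apply Jensen's inequality to $s^{p-1}$ on this interval.
\end{proof}

They give a recursion for the best constants.

\begin{proposition}
\label{prop:rec}
For $2\le k<d$,
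$$\Gamma^*(d,k)^p\le c_p\,\Gamma^*(d-1,k)^{p-1}\,\Gamma^*(d-1,k-1),$$
where $c_p=1$ for $p\le2$ and $c_p=2^{p-1}/p$ for $p\ge2$.
\end{proposition}

\begin{proof}
Let $v$ be the vector of volumes of the cells in one layer $[0,1]^{d-1}\times[a,b]$. These are the volumes of $(d-1)$-dimensional cells with respect to $F_b-F_a$. By \eqref{eq:slice} and the triangle inequality,
\begin{align*}
\|v\|_{p_0}&\le\Gamma^*(d-1,k)\,(\tau(b)+\tau(a)),\\
\|v\|_{p_1}&\le\Gamma^*(d-1,k-1)\,(\tau(b)-\tau(a)).
\end{align*}
Apply \eqref{eq:holder} with $u=v$, and then Lemma \ref{lem:num} with $\theta=\frac12$. This bounds $\|v\|_p^p$ by the asserted constant times $\tau(b)^p-\tau(a)^p$. The sum over the layers telescopes.
\end{proof}

The numbers $\kappa$ obey a matching identity. Since $j+r-1=n-1$, for $2\le k<d$ we have
\begin{equation}
\label{eq:kappa}
\kappa(d,k)=(1/p)^{r/n}\,\kappa(d-1,k)^{j/n}\,\kappa(d-1,k-1)^{r/n}.
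\end{equation}
Also $\kappa(d,1)=\kappa(d,d)=1$.

For the asymptotic formula we run the same induction on averages of faces. Fix $\theta\in[\frac12,1)$. For $K\subseteq[d]$ let $D_K(F,\cB)$ be the expected volume of a random $K$-face of $\cB$. Here each coordinate outside $K$ is independently placed at its upper endpoint with probability $\theta$, and at its lower endpoint otherwise. For $F\in\cF_{d,k}$ define $\Phi_{d,k}(F,\cB)$ by $\Phi_{d,1}=D_\emptyset$, $\Phi_{d,d}=D_{[d]}$ and, for $2\le k<d$ and $\cB=\cB'\times[a,b]$,
$$\Phi_{d,k}(F,\cB)=\Phi_{d-1,k}\big(\theta F_b+(1-\theta)F_a,\cB'\big)^{j/n}\;\Phi_{d-1,k-1}\big(F_b-F_a,\cB'\big)^{r/n}.$$

\begin{proposition}
\label{prop:Phi}
The quantity $\Phi_{d,k}$ is a weighted geometric mean of the $D_K$ with $|K|\in\{k-1,k\}$, in which the sets of size $k$ have total weight $r/n$. With $\lambda=1/(2-2\theta)$, on every grid
$$\big\|(\Phi_{d,k}(F,\cB))_\cB\big\|_p\le\kappa(d,k)\,\lambda^r\,4^{r^2/n}\,\|F\|.$$
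\end{proposition}

\begin{proof}
Both claims are immediate for $k=1$ and $k=d$, and we use induction on $d$. The first claim follows from $\frac jn\cdot\frac r{n-1}+\frac rn\cdot\frac{r-1}{n-1}=\frac rn$.

Let $A_0$ and $A_1$ be the asserted constants for $(d-1,k)$ and $(d-1,k-1)$. By \eqref{eq:holder}, the sum of $\Phi_{d,k}^p$ over one layer is at most
$$A_0^{p-1}A_1\big(\theta\tau(b)+(1-\theta)\tau(a)\big)^{p-1}(\tau(b)-\tau(a)).$$
Put $\eta=1$ if $p\ge2$, and $\eta=2$ if $p<2$. By Lemma \ref{lem:num} the last expression is at most $(\eta\lambda/p)A_0^{p-1}A_1(\tau(b)^p-\tau(a)^p)$. Sum over the layers and take the $p$-th root. By \eqref{eq:kappa}, the resulting constant is
$$(\eta\lambda/p)^{r/n}A_0^{j/n}A_1^{r/n}=\kappa(d,k)\,\lambda^r\,4^{r^2/n}\Big(\eta\,4^{-\frac{r-1}{n-1}}\Big)^{r/n}.$$
The last factor is at most $1$, because $p<2$ implies $n-1\le2(r-1)$.
\end{proof}

We can now prove the two theorems.

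\begin{proof}[Proof of Theorem \ref{th:one}]
We show by induction on $d$ that $\Gamma^*(d,k)\le1$ for $2\le k\le d\le2k-1$. The case $d=k$ is clear, and $d=2k-1$ is Proposition \ref{prop:square}. Otherwise $k\ge3$ and $p<2$, and both $(d-1,k)$ and $(d-1,k-1)$ lie in the same range. So Proposition \ref{prop:rec} gives the bound.

If $d\ge2k$, then $Q_1$ has one cell of volume $-(d-k)/k\le-1$ and $d$ cells of volume $1/k$. Hence $\Gamma(d,k)>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:large}]
For $R\ge j$, Proposition \ref{prop:QR} gives
$$\Gamma(d,k)^p\ge\binom{R+r}{r}^{-p}\sum_{s=0}^j\binom js^p\binom{R-s+n}{n}.$$
Since $rp=n$, the right side tends to $\Lambda(d,k)^p$ as $R\to\infty$. This is the lower bound in \eqref{eq:twosided}.

For the upper bound we prove, by induction on $d\ge2$, that
\begin{equation}
\label{eq:U}
\Gamma^*(d,k)\le2^j\kappa(d,k)\sqrt{\frac{2r+1}{n+1}}\qquad\text{for }k\ge1,\ d\ge2k-1.
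\end{equation}
For $k=1$ this follows from \eqref{eq:beta}. For $d=2k-1$ the right side is $2^r\binom{2r}r^{-1/2}\ge1$, and Proposition \ref{prop:square} applies. Let $k\ge2$ and $d\ge2k$. Proposition \ref{prop:rec}, the induction hypothesis and \eqref{eq:kappa} give
$$\Gamma^*(d,k)\le2^j\kappa(d,k)\Big[\frac{2r+1}{n}\Big(\frac{2r-1}{2r+1}\Big)^{r/n}\Big]^{1/2}.$$
The bracket is at most $\frac{2r+1}{n+1}$, since $(1+\frac1n)^n<e<(\frac{2r+1}{2r-1})^r$. This proves \eqref{eq:U}. As $\Lambda\ge\kappa\beta_j\ge\kappa\,2^j/\sqrt{2d}$, we obtain \eqref{eq:twosided}.

Now fix $k$ and let $d\to\infty$. We have $\kappa\beta_j\le\Lambda\le d^{1/p}\kappa\beta_j$, so Stirling's formula gives the second relation in \eqref{eq:asym}. It remains to show that $\Gamma\le(1+o(1))\kappa\beta_j$. Take $\theta=\frac12+\varepsilon$ with $\varepsilon=d^{-1/4}$, and let $X$ be binomial with parameters $j+1$ and $\theta$. We claim that
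\begin{equation}
\label{eq:tail}
\binom js\le(1+o(1))\,\beta_j\,\PP(X>s)\qquad\text{uniformly in }0\le s\le j.
\end{equation}
For $s\le j/2+3\varepsilon j/4$, Chebyshev's inequality gives $\PP(X>s)=1-o(1)$. For larger $s$,
\begin{align*}
\PP(X=s+1)&\ge\tfrac12\binom js2^{-j}(1-4\varepsilon^2)^{j/2}\Big(\frac{1+2\varepsilon}{1-2\varepsilon}\Big)^{s-j/2}\\
&\ge\binom js2^{-j}e^{(1-o(1))\varepsilon^2j}.
\end{align*}
By \eqref{eq:beta} this exceeds $\binom js/\beta_j$ for large $d$, and \eqref{eq:tail} follows.

Let $Q\in\cQ_{d,k}$ and let $\cB$ be a cell. If $|K|=k-1$, the volumes of the $K$-faces of $\cB$ form a nonnegative nondecreasing function $\varphi$ on $\{0,1\}^{j+1}$. It satisfies $\Delta\varphi=V_Q(\cB)$ and
$$D_K(Q,\cB)=q_0+\sum_{s=0}^j(q_{s+1}-q_s)\PP(X>s).$$
So Lemma \ref{lem:levels} and \eqref{eq:tail} give $|V_Q(\cB)|\le(1+o(1))\beta_jD_K(Q,\cB)$.

If $|K|=k$, then $|V_Q(\cB)|$ is at most the sum of the volumes of all $K$-faces. Hence
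$$|V_Q(\cB)|\le(1-\theta)^{-j}D_K(Q,\cB)\le\sqrt{2d}\,\lambda^j\beta_jD_K(Q,\cB).$$
Take the geometric mean of these bounds with the weights of Proposition \ref{prop:Phi}. Since $\lambda\to1$ and $r$ is fixed, $(\sqrt{2d}\,\lambda^j)^{r/n}\to1$. Therefore
$$|V_Q(\cB)|\le(1+o(1))\,\beta_j\,\Phi_{d,k}(Q,\cB),$$
uniformly in $Q$ and $\cB$. The norm estimate of Proposition \ref{prop:Phi} completes the proof.
\end{proof}

\section{Asymptotic solution to the problem for $m$ boxes}
\label{sec:solution}

We return to the class of all quasi-copulas and to arbitrary non-overlapping boxes. The upper bound of the next theorem is proved in Subsection \ref{sub:upper} and the lower bound in Subsection \ref{sub:lower}. Put
$$E(y)=\erf(\sqrt2\,y)=\sqrt{\frac2\pi}\int_{-y}^ye^{-2s^2}ds,\qquad\Psi(c)=\sup_{y>0}\frac{E(y)}{y+c}\quad(c\ge0).$$
In this section $o(1)$ denotes a quantity bounded in absolute value by a function of $d$ alone that tends to $0$.

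\begin{theorem}
\label{th:m}
As $d\to\infty$, uniformly in $m\ge1$ and for both signs,
$$M^\pm_{d,1}(m)=(1+o(1))\,\frac{2^{d-2}\,m}{\sqrt d}\;\Psi\Big(\frac{m^{1/d}}{\sqrt d}\Big).$$
In particular, $M^\pm_{d,1}(m)\sim m\,2^d/\sqrt{2\pi d}$ if $m^{1/d}/\sqrt d\to0$, and $M^\pm_{d,1}(m)\sim2^{d-2}m^{1-1/d}$ if $m^{1/d}/\sqrt d\to\infty$.
\end{theorem}

\begin{ex}
For $m=1$ and $d=18$ the main term is about $1.43\cdot10^4$. The minimal volume computed in \cite{BOVZ} is $-14585\frac23$.\hfill$\blacksquare$
\end{ex}

We first collect the properties of $\Psi$. Since $E$ is concave, $\Psi(0)=E'(0)=\sqrt{8/\pi}$. The function $\Psi$ is nonincreasing with $\Psi(0+)=\Psi(0)$, and $c\Psi(c)$ is nondecreasing with limit $1$. This gives the two special cases in the theorem. It also gives $|\ln\Psi(c)-\ln\Psi(c')|\le|\ln(c/c')|$ for $c,c'>0$, so $\ln\Psi$ is uniformly continuous on $[0,\infty)$.

Consequently the function
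$$G(\rho)=\frac1{\sqrt d}\Psi\Big(\frac\rho{\sqrt d}\Big)=\sup_{x>0}\frac{E(x/\sqrt d)}{x+\rho}$$
is continuous, nonincreasing and tends to $0$, the function $\rho G(\rho)$ is nondecreasing, and
\begin{equation}
\label{eq:shift}
G(\rho+2)=(1+o(1))G(\rho)\qquad\text{for all }\rho\ge0.
\end{equation}
The main term of the theorem is $2^{d-2}mG(m^{1/d})$.

The next lemma is the form of the de Moivre--Laplace theorem that we need.

\begin{lemma}
\label{lem:clt}
Uniformly in $x\ge1$, each of the following equals $(1+o(1))2^{d-2}E(x/\sqrt d)$:
\begin{enumerate}
\item the maximum of $\sum_s\binom{d-2}sz_s$ subject to $0\le z_s\le1$ and $\sum_sz_s\le2x$;
\item the sum $\sum_{i=0}^{x-1}\binom{d-1}{s_0+2i}$, for integers $x,s_0$ with $|s_0+x-1-\frac{d-1}2|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $Y>0$. For $\ell\in\{d-2,d-1\}$ and $|s-d/2|\le(Y+1)\sqrt d$, Stirling's formula gives
$$2^{-\ell}\binom\ell s=(1+o(1))\sqrt{\frac{2}{\pi d}}\,e^{-2(s-d/2)^2/d}.$$
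A bounded shift of $s$ changes the right side by a factor $1+o(1)$. The maximum in (1) is obtained by placing the weight $2x$ on the central coefficients. For $x\le Y\sqrt d$, both claims therefore follow by comparison with the integral over $|s-d/2|\le x$. For $x>Y\sqrt d$, discarding outer terms shows that both quantities lie between $(1-o(1))2^{d-2}E(Y)$ and $2^{d-2}$. Now let $Y\to\infty$.
\end{proof}

\subsection{Upper bound}
\label{sub:upper}

We estimate the volume of a box in terms of its size and position.

\begin{lemma}
\label{lem:box}
Let $\cB=\prod_i[a_i,b_i]$, $h=\min_i(b_i-a_i)$ and $t=\min_ib_i$. Put $\omega(\cB)=hE\big(t/(h\sqrt d)\big)$. Then every $d$-quasi-copula $Q$ satisfies
$$|V_Q(\cB)|\le(1+o(1))\,2^{d-2}\omega(\cB).$$
\end{lemma}

\begin{proof}
We may assume $h=b_d-a_d$. Let $q_s^-$ and $q_s^+$ be the level means of $Q$ on the vertices of the faces $u_d=a_d$ and $u_d=b_d$. Both sequences are nondecreasing with values in $[0,t]$, and $v_s=q^+_s-q_s^-$ lies in $[0,h]$. So the numbers $z_s=|v_{s+1}-v_s|/h$ satisfy $z_s\le1$ and $\sum_sz_s\le2t/h$. By Lemma \ref{lem:levels}, $|V_Q(\cB)|\le h\sum_s\binom{d-2}sz_s$. Apply Lemma \ref{lem:clt}(1) with $x=t/h\ge1$.
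\end{proof}

A weighted packing argument then limits the number of boxes with large $\omega$.

\begin{proof}[Proof of the upper bound in Theorem \ref{th:m}]
Order the boxes so that $\omega(\cB_1)\ge\omega(\cB_2)\ge\cdots$. For a box $\cB$ with parameters $h,t$, taking $x=t/h$ in the definition of $G$ gives
\begin{equation}
\label{eq:omega}
\omega(\cB)\le G\big((1-t)/h\big).
\end{equation}
In particular $0<\omega(\cB_i)\le G(0)$, so there is a largest $\rho_i\ge0$ with $G(\rho_i)=\omega(\cB_i)$.

Let $\cB$ be one of $\cB_1,\ldots,\cB_i$. By \eqref{eq:omega} we have $1-t\le\rho_ih$. Also $h\ge\omega(\cB)\ge G(\rho_i)\ge d^{-1/2}/(1+\rho_i)$. The last step takes $x=1$ and uses $E(y)\ge y$ on $[0,1/\sqrt2]$. Put
$$\delta(u)=\max\{d^{-1/2},1-u_1,\ldots,1-u_d\}.$$
The two inequalities show that $\delta\le(1+\rho_i)h$ on the cube $\prod_\ell[b_\ell-h,b_\ell]\subseteq\cB$. Hence $\int_\cB\delta^{-d}\ge(1+\rho_i)^{-d}$. Summing over the first $i$ boxes gives
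$$i\,(1+\rho_i)^{-d}\le\int_{[0,1]^d}\delta(u)^{-d}\,du=1+\tfrac d2\ln d=:J.$$
By \eqref{eq:shift} and the monotonicity of $G(\rho)$ and $\rho G(\rho)$,
$$\omega(\cB_i)\le(1+o(1))\,G\big((i/J)^{1/d}\big)\le(1+o(1))\,(Jm/i)^{1/d}\,G(m^{1/d}).$$
We have $J^{1/d}\to1$ and $\sum_{i\le m}(m/i)^{1/d}\le\frac d{d-1}m$. Summing over $i$ and applying Lemma \ref{lem:box} gives $\sum_i|V_Q(\cB_i)|\le(1+o(1))2^{d-2}mG(m^{1/d})$.
\end{proof}

\subsection{Lower bound}
\label{sub:lower}

We choose the parameters of Proposition \ref{prop:stairs} so that $m$ of its cubes have nearly optimal volumes of the same sign.

\begin{proof}[Proof of the lower bound in Theorem \ref{th:m}]
Write $\mu=m^{1/d}$. By \eqref{eq:shift} and $E(\ln d)\to1$, there is $y\in(0,\ln d]$ with
\begin{equation}
\label{eq:y}
\frac{E(y)}{y\sqrt d+\mu+2}\ge(1-o(1))\,G(\mu).
\end{equation}
Put
$$N=\lceil(4d^2m)^{1/d}\rceil\ge2,\qquad\nu=\lceil N/d\rceil,\qquad x_0=\lceil y\sqrt d\,\rceil,\qquad x=x_0+\nu-1.$$
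Then
\begin{equation}
\label{eq:h}
1/h=x+N\le y\sqrt d+1+(1+1/d)N\le(1+o(1))(y\sqrt d+\mu+2).
\end{equation}
For all large $d$, independently of $m$, the middle expression is at most $d(N-1)/2$. So \eqref{eq:stairs} holds whenever $|w|\ge d(N-1)/2$. By symmetry, at least $N^d/2$ indices $w$ satisfy this condition.

The integers in $[d(N-1)/2,\,d(N-1)]$ can be covered by at most $2\lceil dN/(2\nu)\rceil\le2d^2$ progressions
$$\{\ell,\ell+2,\ldots,\ell+2(\nu-1)\},\qquad\ell\ge d(N-1)/2.$$
One of them contains $|w|$ for at least $N^d/(4d^2)\ge m$ indices $w$. Fix this progression. Choose an integer $s_0$ of any prescribed parity with $|s_0+x_0-1-\frac{d-1}2|\le1$, and let $L=\ell+s_0$.

For each of these $w$, the numbers $L+2i-|w|$ with $0\le i<x$ include $s_0,s_0+2,\ldots,s_0+2(x_0-1)$. By \eqref{eq:stairs}, Lemma \ref{lem:clt}(2), \eqref{eq:h} and \eqref{eq:y},
$$(-1)^{s_0}V_Q(\cB_w)\ge(1-o(1))\,2^{d-2}hE(y)\ge(1-o(1))\,2^{d-2}G(\mu).$$
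Summing over $m$ of these cubes proves the bound for either sign.
\end{proof}

\subsection{Concluding remarks}

Theorem \ref{th:m} shows that the one-box extremes are far from isolated. As long as $m^{1/d}=o(\sqrt d)$, one quasi-copula can attain them asymptotically on $m$ non-overlapping boxes at once. The theorem also shows that for $k=1$ the constant in \eqref{eq:lp} is asymptotically best possible as $d\to\infty$. For $k=d-1$ that constant is attained by the unit cube.

Three questions remain open. First, Theorem \ref{th:m} is asymptotic, and we do not have a formula for the exact values of $M^\pm_{d,1}(m)$ with $m\ge2$. Second, we do not know whether $\Gamma(d,k)=\Lambda(d,k)$ for all $d\ge2k$. Third, for arbitrary non-overlapping boxes we have the constant $1$ of Theorem \ref{th:one} only when $k\ge d-1$. It would be interesting to decide whether it holds for such families in the whole range $d\le2k-1$.

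\end{document}
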